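# Root-N Confidence Intervals for Sparse Penalized Regression in High Dimensions: A Sharp Threshold in the Concavity of the Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The local solutions of a population penalized regression are meaningful parameters even when no linear model holds. Confidence intervals for them have been developed for a fixed dimension and a fixed distribution. In this paper, we show that the shape of the penalty decides whether root-$N$ inference is possible uniformly and in high dimensions. For a sufficiently concave penalty, the support of a population local solution can be found exactly, and Wald intervals of oracle length follow. This needs no sparsity, linear model, minimum signal strength or eigenvalue condition, and the penalty level may be within logarithmic factors of $\sqrt{\log p/N}$. Under a lower eigenvalue bound, a polynomial-time procedure covers nearly the same range. For the LASSO, SCAD and other penalties with continuous thresholding, honest intervals can be forced to shrink only logarithmically in $N$. For the MCP with standardized variables, root-$N$ intervals exist if and only if its parameter satisfies $a<1$.

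**Keywords:** confidence interval; local solution; minimax lower bound; non-convex penalty; random design

## 1 Introduction

Sparse penalized regression selects variables and estimates their effects in one step. Common penalties include the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). The concavity of the last two is usually kept small, so that the thresholding rule is continuous and multiple local solutions are avoided.

Most work on inference concerns the coefficients of a linear model. Ewald and Schneider (2018) gave uniformly valid LASSO-based sets in low dimensions. In high dimensions, bias correction gives root-$N$ intervals (Van de Geer et al., 2014; Zhang and Zhang, 2014), but with an unknown design this requires sparsity of order at most $\sqrt N/\log p$ (Cai and Guo, 2017). Local solutions under non-convex penalties have the oracle property when the model is sparse and all its signals are strong (Fan et al., 2014; Loh and Wainwright, 2017).

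Lu et al. (2017) and Yu et al. (2020) studied a target that needs no model. For a response $Y$ and a mean-zero vector $X\in\mathbb R^p$, a *population penalized parameter* is a local solution $\tilde\beta$ of

$$\min_\beta\ \tfrac12E(Y-X^T\beta)^2+\sum_{j=1}^pP_\lambda(|\beta_j|).\tag{1}$$

An intercept would not change $\tilde\beta$ and is omitted. The data are $N$ independent copies of $(X,Y)$. Yu et al. (2020) asked whether local solutions of a non-convex problem support meaningful intervals. They gave a positive answer for fixed $p$ and a fixed distribution, under a nonsingularity condition, and noted the difficulty of extending their technique to $p\gg N$.

In this paper, we answer the question uniformly over distributions and for $p\gg N$. An interval is called *honest* if, under every distribution in a class, it covers the given coordinate of some local solution with probability at least $1-\alpha$. The data may determine which local solution is covered, in both the upper and the lower bounds. There are two regimes.

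* If the penalty becomes flat before $t=\lambda$, we identify a local solution of (1) and construct honest Wald intervals for it. This holds for $\lambda$ down to $\sqrt{\log p/N}$ up to logarithmic factors, where the solution may have nearly $N$ nonzero entries.
* If the penalty meets a strict form of the continuity requirement of Fan and Li (2001), honest intervals have worst-case length at least of order $\sqrt{d/(N\log d)}$, where $d=\min(p,\lambda^{-2})$.

Multiple local solutions are therefore what makes inference possible. With one variable and $z=E[XY]$, a penalty that is flat beyond $a\lambda$ has the local solution $0$ for $|z|<\lambda$ and the local solution $z$ for $|z|>a\lambda$. When $a<1$ these ranges overlap, so one can always choose a solution that is locally linear in $z$.

The difficulty is to make all $p$ choices correctly at once, since each changes the others. Bounds that are uniform over submodels (Kuchibhotla et al., 2023) have size $\lambda^{-1}\sqrt{\log p/N}$ here, and suffice only for $\lambda\gg(\log p/N)^{1/4}$. We pass this barrier in three steps. First, we estimate each least squares fit with an error that is dimension-free in every fixed direction. Next, we select a model in stages, each of which makes fewer corrections than the previous one. Finally, we construct the interval from data not used in selection.

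Several ingredients have predecessors.

* **Inference for a selected model.** Rinaldo et al. (2019) used sample splitting for the least squares parameter of a selected model. Their model need not solve any population problem, whereas ours does. Our estimator is related to the bias corrections of Liu et al. (2017), Newey and Robins (2018) and Chang et al. (2023).
* **Non-convex problems.** Mei et al. (2018) matched sample and population critical points for smooth losses under a nondegeneracy condition. The link between sharply concave penalties and subset selection is known (Soubies et al., 2017).
* **Selection.** Our first procedure combines the variational principle of Ekeland (1974) with recursive regularization as in Allen-Zhu (2018). The second combines forward–backward selection (Zhang, 2011) with description-length and mistake-bound ideas (Dwork et al., 2015; Hardt and Rothblum, 2010).
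* **Lower bounds.** Kinks obstruct regular inference already in fixed dimensions (Hirano and Porter, 2012; Lee et al., 2026). Our lower bound adapts the two-prior method of Lepski et al. (1999) and Cai and Low (2011).

Section 2 states the assumptions and transforms the problem. Section 3 gives the procedures, the intervals and the lower bounds. Section 4 applies them to standard penalties, and Section 5 discusses limitations. All proofs are in the supplementary material at the end.

We write $\|\cdot\|$ for the $L^2$ norm of a function of $(X,Y)$, $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and $\triangle$ for symmetric difference. Let $\Sigma=E[XX^T]$ and $N\ge2$. Positive constants $c,C,C_1,r_0,d_0$ depend only on $\alpha$ and on the quantities $\rho$ and $K$ introduced next.

## 2 Background and problem transformations

### 2.1 Penalties and distributions

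**Assumption 1.** $P_\lambda(t)=\lambda^2\rho(t/\lambda)$ with $0<\lambda\le1$. The function $\rho$ is concave and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho'(0)=1$. Derivatives are taken from the right.

This assumption is in force throughout. The penalty is of *jump type* if $\rho$ is constant on $[a,\infty)$ for some $a\in(0,1)$. It is of *continuous type* if $\rho''(0)$ exists and $\rho'(t)\ge1-\mu t$ for all $t$ and some $\mu<1$. The latter is a strict form of Fan and Li's condition that $t+\rho'(t)$ be smallest at zero.

**Assumption 2.**

(a) $EX_j^2=1$ for all $j$, $EY^2\le1$, $\|Y\|_{\psi_2}\le K$, and $\|v^TX\|_{\psi_2}\le K\|v^TX\|$ for all $v$.

(b) $\operatorname{Var}(Y\mid X)\ge1/K$.

(c) The smallest eigenvalue of $\Sigma$ is at least $1/K$.

Part (a) allows every correlation matrix, including singular ones. Part (b) is used only for normal approximation, and part (c) is needed only where stated.

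### 2.2 Transformation of the population problem

For $S\subset\{1,\dots,p\}$, let $V_S$ be the span of $\{X_j:j\in S\}$. Let $f_S$ be the $L^2$ projection of $Y$ on $V_S$, and put $e_S=Y-f_S$ and $R(S)=\|e_S\|^2$. For $A\subset B$, put

$$D(A,B)=R(A)-R(B)=\|f_B-f_A\|^2=\operatorname{dist}^2(f_B,V_A).$$

Until Section 3.4 the penalty is of jump type. We call $S$ *stable* if

$$D(S,S\cup\{j\})<\lambda^2\ \ (j\notin S),\qquad D(S\setminus\{j\},S)>a^2\lambda^2\ \ (j\in S).\tag{2}$$

Thus, in the population, every selected variable matters and no omitted variable would add much.

**Lemma 1.** *Under Assumption 2(a), if $S$ is stable, then $\Sigma_{SS}$ is nonsingular. The coefficient vector $\beta^S$ of $f_S$, padded with zeros, is a strict local solution of (1) with support $S$.*

We will use

$$\tau=\sqrt a\,\lambda,\qquad\gamma=\tfrac14(\sqrt a-a)\lambda,\qquad m_0=\lfloor1/(\gamma\tau)\rfloor+1,\qquad F(S)=R(S)/\tau^2+|S|.$$

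Note that $a\lambda=\tau-4\gamma$, $\tau+4\gamma\le\lambda$ and $4\tau^{-2}\le m_0\le C\lambda^{-2}$.

### 2.3 Transformation of the sample problem

Put

$$L=\lceil\log_2N\rceil,\qquad\ell=\log(pN),\qquad r=\frac{L^2}{\lambda}\sqrt{\frac\ell N}.$$

Our results require $r$ to be small, which forces $N$ to be large. Split off $L^2+L$ batches of size $n=\lceil\sqrt r\,N/L^2\rceil$. The remaining $N_1\ge(1-4\sqrt r)N$ observations form one large batch.

One small batch is called batch $0$. The others form $L+1$ *groups* of $L$ batches, with the large batch placed last in group $L+1$. Within a group, $\mathbb P_t$ denotes the average over batch $t=1,\dots,L$. Batch $0$ defines $\langle f,g\rangle_0=\mathbb P_0[fg]$, with norm $\|\cdot\|_0$ and distance $\operatorname{dist}_0$.

For a set $B$, let $\Theta_B$ be the Moore–Penrose inverse of $\mathbb P_0[X_BX_B^T]$. Each group gives an estimator $\hat f_B=f^{(L)}$ through

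$$f^{(0)}=0,\qquad f^{(t)}=f^{(t-1)}+X_B^T\Theta_B\,\mathbb P_t[X_B(Y-f^{(t-1)})].\tag{3}$$

For $w\in V_B$, define also the backward recursion

$$u_L=w,\qquad u_{t-1}=u_t-X_B^T\Theta_B\,\mathbb P_t[X_Bu_t].\tag{4}$$

The function $u_t$ is computable, and it does not use batch $t$.

**Lemma 2.** *Suppose that Assumption 2(a) holds and $r\le r_0$. Let $\epsilon=C_1\lambda^{-1}\sqrt{\ell/n}$, so that $\epsilon\le C_1r^{3/4}/L$. On an event $\mathcal E$ of probability at least $1-N^{-2}$, the following hold for all $|B|\le2m_0$. Every batch average $\mathbb P$ satisfies*

$$|\mathbb Pg^2-\|g\|^2|\le\epsilon\|g\|^2,\qquad|\mathbb P[ge_B]|\le\epsilon\|g\|\qquad(g\in V_B).\tag{5}$$

*In every group, $\|f^{(L-1)}-f_B\|\le C\epsilon$, and for $w\in V_B$ with $\|w\|_0=1$,*

$$\Big|\langle\hat f_B-f_B,w\rangle_0-\sum_{t=1}^L\mathbb P_t[u_te_B]\Big|\le\frac2N,\qquad\|u_t\|_0\le(3\epsilon)^{L-t}.\tag{6}$$

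Since $u_t\in V_B$, each average in (6) has mean zero given the other batches. This removes the bias of ordinary least squares under misspecification.

## 3 Construction of confidence intervals

### 3.1 Finding a local solution for an arbitrary covariance matrix

Put $\hat D(A,B)=\operatorname{dist}_0^2(\hat f_B,V_A)$. With $B=S\cup S'$, we estimate $F(S')-F(S)$ by

$$\hat\Delta(S,S')=\frac{\hat D(S',B)-\hat D(S,B)}{\tau^2}+|S'|-|S|.$$

**Procedure A.** Let $\eta=\sqrt r/(4L)$ and $S_0=\emptyset$. For $k=1,\dots,L$, use group $k$ to compute

$$S_k\in\arg\min_{|S'|\le3\tau^{-2}}\Big\{\hat\Delta(S_{k-1},S')+(2k-1)\eta\,|S_{k-1}\triangle S'|\Big\}.$$

Return $\hat S=S_L$.

**Theorem 1.** *Suppose that the penalty is of jump type, Assumption 2(a) holds and $r\le r_0$. With probability at least $1-1/N$, the output of Procedure A is stable and satisfies*

$$F(\hat S)\le F(S)+\sqrt r\,|S\triangle\hat S|\quad\text{for every }S.\tag{7}$$

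*On this event $\beta^{\hat S}$ is a strict local solution of (1). For the MCP with parameter $a$, it is also a global solution after $\lambda$ is replaced by coordinatewise levels $\lambda_j$ with $|\lambda_j^2/\lambda^2-1|\le\sqrt r$.*

The selected solution also recovers a true model with strong signals. If a linear model holds with support $S^*$, then (7) with $S=\hat S\cup S^*$ gives

$$\|X^T(\beta^{\hat S}-\beta^{true})\|^2\le\lambda^2|S^*\setminus\hat S|.$$

Under Assumption 2(c), it follows that $\beta^{\hat S}=\beta^{true}$ whenever all nonzero coefficients exceed $\sqrt K\lambda$ in absolute value.

### 3.2 Finding a local solution in polynomial time

Procedure A searches over subsets. We next replace it by a stepwise search.

A *query* is a pair $(S,j)$. Put $A=S\setminus\{j\}$ and $B=S\cup\{j\}$. Let $w$ be the residual of $X_j$ on $V_A$ in batch $0$, scaled to $\|w\|_0=1$, with $w=0$ if this is impossible. The query asks for $q=\langle f_B,w\rangle_0$. On $\mathcal E$,

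$$|q^2-D(A,B)|\le\epsilon D(A,B).\tag{8}$$

Queries are answered by $J=\lceil\sqrt L\rceil+1$ *levels*, each monitored by the next. Put

$$\theta_k=3^{-k}\gamma,\qquad\zeta=\theta_J/(8L),\qquad m_k=\lceil2^{-k\sqrt L}m_0\rceil.$$

Level $k$ uses group $k$ to compute $\hat q=\langle\hat f_B,w\rangle_0$ and the vector $u=(u_1,\dots,u_L)$ from (4). It keeps a list $(s_1,u^{(1)}),\dots,(s_m,u^{(m)})$ of signs and vectors, initially empty. Its current answer is

$$b_k=\hat q+\zeta\sum_{i=1}^ms_i\,\chi(i,m+1)\sum_{t=1}^L\langle u_t^{(i)},u_t\rangle_0,\tag{9}$$

where $\chi(i,i')$ counts the dyadic subintervals of $\{1,\dots,2^L\}$ containing both $i$ and $i'$.

To answer a query, take $k=J-1,\dots,1$ in turn. While $|b_k-b_{k+1}|>2\theta_{k+1}$, level $k$ appends $(\operatorname{sign}(b_{k+1}-b_k),u)$ to its list and recomputes $b_k$. The final answer is $b_1$.

**Procedure B.** Start from $S=\emptyset$.

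1. Query the indices $j\notin S$ in order. At the first answer with $|b_1|>\tau+2\gamma$, add $j$ and restart Step 1.
2. Query the indices $j\in S$ in order. At the first answer with $|b_1|<\tau-2\gamma$, delete $j$ and return to Step 1.
3. If neither step makes a move, return $\hat S=S$.

Abort and return $\emptyset$ if the number of moves reaches $m_0$, or if the list of some level $k$ reaches length $m_k$.

**Theorem 2.** *Suppose that the penalty is of jump type, Assumptions 2(a) and 2(c) hold, and $r\le r_08^{-\sqrt L}$. Procedure B uses a number of arithmetic operations polynomial in $N$ and $p$. With probability at least $1-1/N$ its output is stable, so that $\beta^{\hat S}$ is a strict local solution of (1).*

The condition on $r$ has the form $\lambda\ge N^{-1/2+o(1)}\sqrt{\log(pN)}$.

### 3.3 Confidence intervals for the population penalized parameters

Fix $v\in\mathbb R^p$, for example a coordinate vector. Apply (3) with $B=\hat S$ to group $L+1$, and let $\hat\beta$ be the coefficient vector of $\hat f_{\hat S}$. With $\Phi$ the standard normal distribution function, define

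$$w=v_{\hat S}^T\Theta_{\hat S}X_{\hat S},\qquad\hat\sigma^2=\mathbb P_L[w^2(Y-f^{(L-1)})^2],\qquad I=v^T\hat\beta\pm\Phi^{-1}(1-\alpha/2)\frac{\hat\sigma}{\sqrt{N_1}}.$$

If $v_{\hat S}=0$, then $I=\{0\}$. For a model $S$ known in advance, the sandwich variance is $\sigma_S^2=E[(v_S^T\Sigma_{SS}^{-1}X_S)^2e_S^2]$.

**Theorem 3.** *Suppose that Assumption 2(b) holds, and let $\hat S$ be obtained under the conditions of Theorem 1 or Theorem 2. Then*

$$\Big|\operatorname{Prob}\{\hat S\text{ is stable and }v^T\beta^{\hat S}\in I\}-\big(1-\alpha\operatorname{Prob}\{v_{\hat S}\ne0\}\big)\Big|\le Cr^{1/3}.$$

*With probability at least $1-Cr^{1/3}$, the length of $I$ is within a factor $1\pm Cr^{1/3}$ of $2\Phi^{-1}(1-\alpha/2)\sigma_{\hat S}/\sqrt N$.*

As $r\to0$, the intervals are thus uniformly valid, and selection costs nothing in length to first order. Under Assumption 2(c), $\sigma_{\hat S}\le C\|v\|_2$.

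### 3.4 Lower bounds

Let $\mathcal G$ be the class of centered Gaussian laws of $(X,Y)$ with $EY^2\le1$ and $\operatorname{Var}(Y\mid X)=1/2$, for which $\Sigma$ has unit diagonal and eigenvalues in $[1/2,2]$. These laws satisfy Assumption 2 with $K=2$. Let $\alpha<1/2$.

**Theorem 4.** *Suppose that the penalty is of continuous type, $\lambda\ge N^{-1/2}$ and $d=\min(p,\lambda^{-2})\ge d_0$. Every interval $I$ that is honest over $\mathcal G$ for the first coordinate satisfies*

$$\sup_{\mathcal G}E|I|\ge c\sqrt{\frac d{N\log d}}.$$

The next result shows that the use of local solutions is necessary. It also shows that the range of $\lambda$ in Theorem 1 is optimal up to logarithmic factors in $N$.

**Theorem 5.** *Let $\lambda\le1/3$ and $p\ge2$.*

*(a) For the MCP with $a\le1$, an interval that covers the first coordinate of a global solution with probability at least $1-\alpha$ throughout $\mathcal G$ has $\sup_{\mathcal G}E|I|\ge(1-2\alpha)\sqrt a\,\lambda$. For $a=1$, the same bound holds for every honest interval.*

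*(b) For every penalty and every procedure, there is a law in $\mathcal G$ under which the procedure returns the support of a local solution with probability at most $(8N\lambda^2+\log2)/\log p$.*

## 4 Examples

The table classifies several standard penalties.

| Penalty | $\rho'(t)$ | Continuous type | Jump type |
|---|---|---|---|
| LASSO | $1$ | always | never |
| SCAD, $a>2$ | $\min\{1,(a-t)_+/(a-1)\}$ | always | never |
| MCP | $(1-t/a)_+$ | $a>1$ | $a<1$ |
| Capped $\ell_1$ | $1\{t<a\}$ | $a>1$ | $a<1$ |
| Log | $(1+t/a)^{-1}$ | $a>1$ | never |

For the MCP, Theorems 3, 4 and 5(a) cover $a<1$, $a>1$ and $a=1$, respectively. They give a complete answer.

**Corollary 1.** *Let $p\to\infty$, $\lambda\to0$, $r\to0$ and $\alpha<1/2$. For the MCP, intervals of length $O(N^{-1/2})$ that are asymptotically honest over $\mathcal G$ exist if and only if $a<1$.*

Yu et al. (2020) omit the factor $1/2$ in (1), so the threshold is $a=1/2$ in their parametrization.

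To see the size of the gap, take $p=N^2$ and $\lambda=(\log N)^3/\sqrt N$. For $a<1$ the length is of order $N^{-1/2}$. For $a>1$, and for the LASSO and SCAD, no honest interval has worst-case length of smaller order than $(\log N)^{-7/2}$.

## 5 Discussion

Continuous thresholding is usually recommended because it stabilizes the estimator. For inference on (1), it creates a kink in each coordinate, and the effects of many kinks accumulate. A penalty of jump type always leaves a local solution away from all kinks, and that solution can be found with nearly the smallest possible sample.

The results have limits. The local solution covered is selected by the data, and our procedures do not give intervals around an arbitrary local solution of the sample problem. Penalties of neither type are not classified, apart from the MCP with $a=1$. We do not know whether the extra factors in the conditions on $\lambda$, or Assumption 2(c) in Theorem 2, can be removed. The constants are not optimized, and no numerical study is reported.

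## Supplementary Material: Proofs

We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1). Suppose that a mean-zero function $Z$ of $(X,Y)$ is determined by data independent of a batch of size at least $n$. For $0<x\le n$, except with probability $2e^{-x}$, the batch average satisfies

$$|\mathbb PZ|\le C\|Z\|_{\psi_1}\sqrt{x/n}.\tag{10}$$

We also use $\|Z_1Z_2\|_{\psi_1}\le\|Z_1\|_{\psi_2}\|Z_2\|_{\psi_2}$ and $\|e_B\|_{\psi_2}\le2K$. Every application has $x\le Cm_0\ell$. This is at most $n$ for small $r_0$, since

$$\ell/(n\lambda^2)\le r^{3/2}/L^2.\tag{11}$$

### Proof of Lemma 1

If $\Sigma_{SS}$ were singular, some $j\in S$ would have $D(S\setminus\{j\},S)=0$, contrary to (2). For $j\in S$ we have $(\beta_j^S)^2\ge D(S\setminus\{j\},S)>a^2\lambda^2$. For $j\notin S$, the number $g_j=E[X_je_S]$ satisfies $g_j^2\le D(S,S\cup\{j\})<\lambda^2$.

The penalty is flat beyond $a\lambda$. Hence adding a small vector $h$ to $\beta^S$ changes the objective by

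$$\tfrac12h^T\Sigma h+\sum_{j\notin S}\{P_\lambda(|h_j|)-g_jh_j\}.$$

Since $P_\lambda'(0)=\lambda$, each summand is positive when $h_j\ne0$ is small. If $h\ne0$ is supported on $S$, the first term is positive. ∎

### Proof of Lemma 2

There are at most $(p+1)^{2m_0}$ sets $B$, and the unit sphere of each $V_B$ has a $1/4$-net of at most $9^{2m_0}$ points. Apply (10) with $x=Cm_0\ell$ to $g^2-1$ and $ge_B$, for all net points and batches. Passing from the nets to the spheres gives (5) with the stated probability. Let $\mathcal E$ be the event (5).

On $\mathcal E$, the form $\langle\cdot,\cdot\rangle_0$ is an inner product on $V_B$. Define a self-adjoint operator $M_t$ on $V_B$ by

$$\langle M_tf,g\rangle_0=\mathbb P_0[fg]-\mathbb P_t[fg].$$

Its norm is at most $2\epsilon/(1-\epsilon)\le3\epsilon\le1/2$. Recursion (4) reads $u_{t-1}=M_tu_t$, and (3) gives

$$\langle f^{(t)}-f_B,g\rangle_0=\langle f^{(t-1)}-f_B,M_tg\rangle_0+\mathbb P_t[ge_B].$$

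Take $g=u_t$ and sum over $t$. The leftover term is $-\langle f_B,u_0\rangle_0$, of absolute value at most $2\cdot2^{-L}\le2/N$. This proves (6). The same identity and (5) give $\|f^{(t)}-f_B\|_0\le\frac12\|f^{(t-1)}-f_B\|_0+2\epsilon$, which proves the bound on $f^{(L-1)}$. ∎

### Proof of Theorem 1

*Step 1: accuracy near the current set.* In round $k$, condition on batch $0$ and the earlier groups, so that $S=S_{k-1}$ is fixed. There are at most $p^m$ candidates $S'$ with $|S\triangle S'|=m\ge1$.

Let $B=S\cup S'$ and $A\in\{S,S'\}$. The $\langle\cdot,\cdot\rangle_0$-orthogonal complement of $V_A$ in $V_B$ has dimension at most $m$, so its unit sphere has a $1/2$-net of at most $5^m$ points. Apply (10) with $x=Cm\ell$ to each average in (6), for each net point. Take a union bound over $m$, $S'$, $A$ and $k$. With probability at least $1-1/N$, the event $\mathcal E$ holds and, in all these cases,

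$$|\operatorname{dist}_0(\hat f_B,V_A)-\operatorname{dist}_0(f_B,V_A)|\le C\sqrt{m\ell/n}\le C\epsilon\tau\sqrt m.$$

Together with (5), this gives

$$|\hat D(A,B)-D(A,B)|\le\epsilon'\{D(A,B)+\tau^2m\},\qquad\epsilon'=C\epsilon.\tag{12}$$

For small $r_0$ we have $\epsilon'\le\eta/68$.

*Step 2: contraction.* Define

$$G_k=\max_{S'}\{F(S_k)-F(S')-2k\eta|S_k\triangle S'|\}\ge0,$$

where the maximum is over all subsets. We have $G_0\le F(\emptyset)\le\tau^{-2}$. We prove by induction that

$$F(S_k)\le F(S_{k-1})+G_{k-1},\qquad G_k\le G_{k-1}/2.\tag{13}$$

Write $S=S_{k-1}$, $G=G_{k-1}$ and $\delta=2(k-1)\eta\le1$. For a candidate $S'$, put $\Delta=F(S')-F(S)$, $m=|S\triangle S'|$ and $B=S\cup S'$. The definition of $G$ gives

$$D(S,B)/\tau^2=F(S)-F(B)+|B\setminus S|\le G+2m.$$

Consequently $D(S',B)/\tau^2\le G+3m+\Delta$. By (12),

$$|\hat\Delta-\Delta|\le\epsilon'(2G+7m+\Delta).\tag{14}$$

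Use the superscript $+$ for the quantities at $S'=S_k$. Comparing the minimizer with the candidate $S$ gives

$$0\ge\hat\Delta^++(\delta+\eta)m^+\ge(1-\epsilon')\Delta^+-2\epsilon'G+(\delta+\eta-7\epsilon')m^+.$$

This implies $\Delta^+\le G$, the first part of (13). Since $(1-\epsilon')\Delta^+\ge-G-\delta m^+$, it also implies $m^+\le2G/\eta$.

By induction, $F(S_k)\le3\tau^{-2}$. Take any $S'$ with $F(S')\le F(S_k)$. It is a candidate, because $|S'|\le F(S')$, and it has $\Delta\le G$. Put $h=|S_k\triangle S'|$, so that $m\le m^++h$. By (14) and the minimality of $S_k$,

$$\begin{aligned}F(S_k)-F(S')&\le(\delta+\eta)(m-m^+)+\epsilon'(6G+7m+7m^+)\\&\le(\delta+\eta+7\epsilon')h+\epsilon'(6+28/\eta)G\\&\le2k\eta h+G/2.\end{aligned}$$

Sets with $F(S')>F(S_k)$ do not affect $G_k$, so (13) follows.

*Step 3: conclusion.* We have $G_L\le1/(N\tau^2)\le\sqrt r/2$ and $2L\eta=\sqrt r/2$. Distinct sets differ in at least one element, so (7) holds. Apply (7) to single additions and deletions. The two quantities in (2) are then at most $(1+\sqrt r)a\lambda^2$ and at least $(1-\sqrt r)a\lambda^2$, respectively. Hence $\hat S$ is stable once $\sqrt r<1-a$.

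For the MCP, set $\lambda_j^2=(1-\sqrt r)\lambda^2$ on $\hat S$ and $\lambda_j^2=(1+\sqrt r)\lambda^2$ elsewhere. Then (7) says that $\hat S$ minimizes $H(S)=R(S)+a\sum_{j\in S}\lambda_j^2$.

Since $a<1$, the penalized objective is concave in $\beta_j$ on each of $[0,a\lambda_j]$ and $[-a\lambda_j,0]$. Any $\beta$ can therefore be changed, one coordinate at a time and without increasing the objective, until each $\beta_j$ is zero or has absolute value at least $a\lambda_j$. The objective is then at least $H(\operatorname{supp}\beta)/2\ge H(\hat S)/2$. At $\beta^{\hat S}$ it is at most $H(\hat S)/2$. ∎

### Proof of Theorem 2

There are at most $pm_0$ queries, and each list has length at most $m_0\le N$. This proves the bound on running time.

*Step 1: counting query sequences.* For $0\le k<J$, we construct a family $\mathcal Q_k$ of at most $e^{Cm_k\ell}$ query sequences. It is determined by batch $0$ and groups $1,\dots,k$, and the queries actually posed form an initial segment of one of its members.

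For $k=0$, list all sequences of at most $m_0$ moves. For $k\ge1$, record the query number and the sign of each entry in the list of level $k$. There are at most $(2pm_0+1)^{m_k}$ possible records. Given a record, the stated data determine the answers of level $k$, hence those of levels $k-1,\dots,1$, and hence the next query. Replaying every record, with the abort rules, defines $\mathcal Q_k$.

Group $k$ is independent of $\mathcal Q_{k-1}$. By (10) and a union bound, with probability at least $1-1/N$ the event $\mathcal E$ and the following two statements hold.

(i) For every query in every member of $\mathcal Q_{J-1}$, level $J$ has $|\hat q-q|\le2/N+C\sqrt{\ell/n}\le\theta_J$. This uses $m_{J-1}=1$, (6), (11) and the condition on $r$.

(ii) Let $1\le k<J$. Choose any $m_k$ queries from a member of $\mathcal Q_{k-1}$, allowing repetitions, with sets $B_i$ and level-$k$ vectors $u^{(i)}$. Choose any signs $s_i$. Then every batch $t$ of group $k$ satisfies

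$$|\mathbb P_tZ_t|\le C\|Z_t\|_{\psi_1}\sqrt{m_{k-1}\ell/n},\qquad Z_t=\sum_{i=1}^{m_k}s_iu_t^{(i)}e_{B_i}.\tag{15}$$

Here (10) applies because $Z_t$ has mean zero and does not use batch $t$. The rest of the proof is deterministic.

*Step 2: completed answers are correct.* By (i) and downward induction, $|b_k-q|\le\theta_k$ whenever the loop of level $k$ ends. Moreover, when level $k$ appends a sign $s$, its current answer satisfies

$$s(q-b_k)\ge2\theta_{k+1}-\theta_{k+1}\ge\theta_J.\tag{16}$$

Write $D=D(A,B)$. By (8) and $\theta_1=\gamma/3$, every completed query obeys the following:

* An accepted addition has $\sqrt D\ge\tau+\gamma$, and a rejected one has $\sqrt D\le\tau+3\gamma<\lambda$.
* An accepted deletion has $\sqrt D\le\tau-\gamma$, and a rejected one has $\sqrt D\ge\tau-3\gamma>a\lambda$.

Each move therefore lowers $F$ by at least $\gamma/\tau$, so fewer than $m_0$ moves occur. If the procedure ends without aborting, its output is stable. It remains to show that no list reaches its limit.

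*Step 3: the fitted functions vary little.* Let $T_0,T_1,\dots$ be the sets visited. For $i<i'$, put $\Gamma=\tau^2\{F(T_i)-F(T_{i'})\}$, so that $\tau^2(i'-i)\le C\Gamma$. We claim that

$$\|f_{T_i}-f_{T_{i'}}\|^2\le C\Gamma.\tag{17}$$

Let $T$ be the first of $T_i,\dots,T_{i'-1}$ from which a deletion is made, or $T=T_{i'}$ if there is none. Then $T_i\subset T$, and $\|f_{T_i}-f_T\|^2=R(T_i)-R(T)\le C\Gamma$.

If a deletion is made from $T$, all additions to $T$ were rejected, so $|E[X_je_T]|\le\lambda$ for $j\notin T$. Put $B=T\cup T_{i'}$ and $g=f_B-f_T$. By Assumption 2(c),

$$\|g\|^2=E[ge_T]\le\sqrt K\,\|g\|\,\lambda\sqrt{i'-i}.$$

Thus $D(T,B)\le C\Gamma$. Since $F(T_{i'})\le F(T)$, we also have

$$D(T_{i'},B)=D(T,B)+R(T_{i'})-R(T)\le D(T,B)+\tau^2(i'-i)\le C\Gamma.$$

The triangle inequality proves (17).

For an accepted addition, $f_B$ is the fit of the next visited set. For any other completed query, $f_B$ is within $\lambda$ of the fit of the current set. At most one query is not completed, and $\|f_B\|\le1$ always. The total decrease of $\tau^2F$ is at most $1$. Hence any at most $m_0$ queries, taken in chronological order with repetitions allowed, satisfy

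$$\sum_i\|f_{B_{i+1}}-f_{B_i}\|^2\le C(1+m_0\lambda^2)\le C.\tag{18}$$

*Step 4: the lists stay short.* Suppose that the list of level $k$ reaches length $m=m_k$, and let $B_i$ be the set belonging to its $i$th entry. Consider the dyadic intervals $Q\subset\{1,\dots,2^L\}$ with $\min Q\le m$. Put $h_Q=e_{B_1}$ for the largest interval. Otherwise put $h_Q=e_{B_{\min Q}}-e_{B_{\min Q'}}$, where $Q'$ is the parent of $Q$. Then $e_{B_i}=\sum_{Q\ni i}h_Q$.

At each smaller length, the nonzero $h_Q$ are increments of the fitted functions over disjoint index ranges. Thus (18) gives $\sum_Q\|h_Q\|_{\psi_2}^2\le CL$. Put

$$U_{Q,t}=\sum_{i\in Q,\,i\le m}s_iu_t^{(i)},\qquad W^2=\sum_{Q,t}\|U_{Q,t}\|_0^2=\sum_{i,i'}s_is_{i'}\chi(i,i')\sum_t\langle u_t^{(i)},u_t^{(i')}\rangle_0.$$

Each $U_{Q,t}$ involves at most $2m_0$ variables, so (5) applies to it. Since $Z_t=\sum_QU_{Q,t}h_Q$, the Cauchy–Schwarz inequality gives $\sum_t\|Z_t\|_{\psi_1}\le CLW$.

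Sum (16) over the $m$ entries and insert (9). Use (6), (15), $\chi(i,i)=L+1$ and $\sum_t\|u_t^{(i)}\|_0^2\le2$. This yields

$$m\theta_J\le\frac{2m}N+CLW\sqrt{\frac{m_{k-1}\ell}n}-\frac\zeta2W^2+\zeta(L+1)m.$$

The first and last terms on the right are each at most $m\theta_J/4$. Maximizing the middle terms over $W$ gives $m_k\le CL^3m_{k-1}\ell/(n\theta_J^2)$. As $m_{k-1}\le2^{\sqrt L+1}m_k$, it follows from (11) that

$$1\le CL\,18^{\sqrt L}r^{3/2}\le Cr_0^{3/2},$$

where we used $8^{3/2}>18$. This is false for small $r_0$. ∎

### Proof of Theorem 3

Condition on batch $0$ and groups $1,\dots,L$. Outside an event of probability $O(1/N)$, the set $S=\hat S$ is stable and (5) holds for batch $0$. If $v_S=0$, then $I=\{0\}$ covers $v^T\beta^S$. Otherwise, scale $v$ so that $w^*=v_S^T\Sigma_{SS}^{-1}X_S$ has norm $1$. Then $1/K\le\sigma_S^2\le C$.

For $g\in V_S$ we have $\langle w,g\rangle_0=E[w^*g]$. Thus (5) gives $\|w-w^*\|\le2\epsilon$, and the standard deviation of $we_S$ is $\sigma_S+O(\epsilon)$. On $\mathcal E$, (6) gives

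$$v^T(\hat\beta-\beta^S)=\langle\hat f_S-f_S,w\rangle_0=\mathbb P_L[we_S]+\sum_{t<L}\mathbb P_t[u_te_S]+O(1/N).$$

By the Berry–Esseen theorem, the standardized first term is within $CN^{-1/2}$ of the standard normal law in Kolmogorov distance.

Multiply the $t$th term of the sum by the indicator of $\|u_t\|_0\le(3\epsilon)^{L-t}\|w\|_0$. This indicator equals $1$ on $\mathcal E$ and does not use batch $t$. The resulting sum has root mean square at most $C\epsilon/\sqrt n\le C\sqrt{r/N}$. It therefore exceeds $r^{1/3}/\sqrt N$ with probability at most $Cr^{1/3}$.

Finally, condition on all small batches, and suppose that they satisfy (5). Lemma 2 and Hölder's inequality show that $\hat\sigma^2$ has conditional mean $\sigma_S^2+O(\epsilon)$ and conditional variance $O(1/N)$. Hence $|\hat\sigma/\sigma_S-1|\le Cr^{1/3}$ except with probability $Cr^{1/3}$. Since $N^{-1/2}\le r$ and $N_1/N=1-O(\sqrt r)$, both claims follow. ∎

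### Proof of Theorem 4

*Step 1: one coordinate.* Put $z=E[XY]$. In any local solution, $t=\tilde\beta_j$ locally minimizes $\frac12(t-x)^2+P_\lambda(|t|)$, where $x=z_j-\sum_{i\ne j}\Sigma_{ji}\tilde\beta_i$.

If $t=0$, then $|x|\le\lambda$. If $t\ne0$, local minimality and concavity force $P_\lambda$ to be differentiable at $|t|$, and $x=t+\operatorname{sign}(t)P_\lambda'(|t|)$. Thus a nonzero $t$ has the sign of $x$, and in all cases

$$(|x|-\lambda)_+\le|t|\le(|x|-\lambda)_+/(1-\mu).\tag{19}$$

Write $x=\lambda+y$ and $b=1/\{1+\rho''(0)\}\ge1$. By (19) and the differentiability of $\rho'$ at zero, for each $\omega>0$ there is $C_\omega$ such that

$$|t|\le C|y|,\qquad|t-by_+|\le\omega|y|+C_\omega y^2/\lambda.\tag{20}$$

*Step 2: two priors.* Let $g$ be the probability density proportional to $\{\sin(h/8)/h\}^4$. It has a finite second moment, and its characteristic function $\hat g$ is nonnegative and supported on $[-1/2,1/2]$.

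The functions $\nu_\pm(h)=g(h)(1\mp\cos h)$ are symmetric probability densities. Their characteristic functions differ only for $1/2\le|u|\le3/2$. The formula $E|h|=\frac2\pi\int_0^\infty(1-E\cos uh)u^{-2}du$ shows that, for a constant $c_0$,

$$E_\pm h_+=c_0\pm c_1,\qquad c_1=\frac1{2\pi}\int_{1/2}^{3/2}\hat g(u-1)u^{-2}du>0.$$

Take $k=\lfloor cd\rfloor$, $s=\sqrt{32\log k}$ and $\sigma=1/(8s\sqrt N)$. Fix a small $\xi\in(0,1/2)$. Let $\Sigma$ equal the identity except for $\Sigma_{1j}=\Sigma_{j1}=-\xi/\sqrt k$, $2\le j\le k+1$. Draw $h_2,\dots,h_{k+1}$ independently, either all from $\nu_+$ or all from $\nu_-$. Set

$$z_1=\lambda-\xi\sqrt k\,b\sigma c_0,\qquad z_j=\lambda+\sigma h_j\quad(2\le j\le k+1),$$

and $z_j=0$ otherwise. Let $X\sim\mathcal N(0,\Sigma)$, and let $Y$ equal $X^T\Sigma^{-1}z$ plus independent $\mathcal N(0,1/2)$ noise.

With probability $1-o(1)$ as $k\to\infty$,

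$$\frac1k\sum_jh_j^2\le C,\qquad\Big|\frac1k\sum_j(h_j)_+-(c_0\pm c_1)\Big|\le\frac{c_1}2.\tag{21}$$

On this event $\|z\|_2^2\le Ck\lambda^2\le1/4$ for small $c$, so the law belongs to $\mathcal G$.

*Step 3: all local solutions are separated.* For any local solution, the values of $y$ in Step 1 are

$$y_j=\sigma h_j+\frac{\xi\tilde\beta_1}{\sqrt k}\quad(2\le j\le k+1),\qquad y_1=\frac\xi{\sqrt k}\sum_{j=2}^{k+1}(\tilde\beta_j-b\sigma c_0).$$

On (21), the first bound in (20) gives $|\tilde\beta_1|\le C\xi\sigma\sqrt k+C\xi^2|\tilde\beta_1|$. For small $\xi$ it follows that $|y_j-\sigma h_j|\le C\xi^2\sigma$. The second bound in (20) then gives

$$\frac1k\sum_{j=2}^{k+1}|\tilde\beta_j-b\sigma(h_j)_+|\le C\sigma(\xi^2+\omega+C_\omega\sigma/\lambda)\le c_1\sigma/4.$$

Here we choose $\xi$ and $\omega$ small and then $d_0$ large, using $\sigma/\lambda\le1/s$. Hence $\pm y_1\ge\Lambda$, where $\Lambda=c_1\xi\sigma\sqrt k/4$. By (19), every local solution has $\tilde\beta_1\ge\Lambda$ under $\nu_+$, and $\tilde\beta_1\le0$ under $\nu_-$.

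*Step 4: the priors cannot be distinguished.* By Fourier inversion, the densities of $\nu_\pm*\mathcal N(0,s^2)$ differ by at most $e^{-s^2/8}=k^{-4}$ everywhere. By Chebyshev's inequality, each has mass $O(k^{-2})$ outside $[-sk,sk]$. Their $k$-fold products therefore have total variation distance $O(1/k)$.

Let $\mathbf X$ be the design matrix, whose law does not depend on $h$. Let $M$ consist of columns $2,\dots,k+1$ of $\mathbf X\Sigma^{-1}$. Since $k\le N$, the Gaussian operator norm bound gives $\|M\|_{\rm op}\le5\sqrt N$ except with probability $e^{-N/2}$. In that case all eigenvalues of $\sigma^2s^2MM^T$ are below $1/2$.

Given $\mathbf X$ and $h+\mathcal N(0,s^2I_k)$, one can then generate the responses: multiply by $\sigma M$, add the known part of the mean, and add independent Gaussian noise with the remaining covariance. So the two mixture laws of the data have total variation distance $o(1)$.

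An honest interval reaches $[\Lambda,\infty)$ with probability at least $1-\alpha-o(1)$ under the first mixture. It reaches $(-\infty,0]$ with at least that probability under the second. Under the first mixture, with probability at least $1-2\alpha-o(1)$, the law is therefore in $\mathcal G$ and $|I|\ge\Lambda$. Since $\Lambda\ge c\sqrt{d/(N\log d)}$, the theorem follows. ∎

### Proof of Theorem 5

Take $\Sigma=I_p$, so that (1) separates across coordinates.

For (a), let $z_j=0$ for $j>1$. The first coordinate of the global solution is $0$ for $0\le z_1<\sqrt a\lambda$, and is $z_1$ for $z_1>\sqrt a\lambda$. When $a=1$, these are also the only local solutions. Let $z_1$ approach $\sqrt a\lambda$ from both sides. The total variation distance between the two laws of the data tends to zero, and the last paragraph of the preceding proof gives the bound.

For (b), let $z$ have a single nonzero entry $2\lambda$ at a uniformly random position. By the first-order conditions, every local solution is supported exactly at that position. The Kullback–Leibler divergence between any two of these laws of the data is $8N\lambda^2$. Fano's inequality gives the claim. ∎
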